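\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sat}{\mathit{sat}}
\newcommand{\costsat}{\mathit{sat}^{\mathit{cost}}}
\newcommand{\share}{\mathit{share}}

\title{Four projects suffice for an empty core in approval-based PB, for satisfaction
functions that strictly increase with inclusion and cost, and for the share}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An outcome of participatory budgeting (PB) is in the core if no group of voters can do
better with its own part of the budget. Using nine projects, Maly proved that the core can
be empty under approval ballots whenever the satisfaction function meets two monotonicity
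conditions and two technical conditions. This note gives a simpler proof, with four projects
and three deviations, that does not need the technical conditions. It applies to every
satisfaction function, fixed in advance for projects of all positive costs, that strictly
increases under inclusion and with the cost of a single project. The number of voters
depends on the function. For the cost, square root and logarithmic satisfaction functions,
and also for the share, one and the same instance with four voters works.
\end{abstract}

\section{Introduction}

Proportionality axioms in multiwinner voting and participatory budgeting (PB) express the
idea that a group of voters should control a part of the resources that matches its size.
The core takes this idea literally: no group should be able to spend its part in a way that
all its members prefer to the chosen outcome.

\citet{ABCEFW17} defined the core for approval-based multiwinner voting and left open whether
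it is always non-empty. A recent preprint of \citet{BGP26b} shows that it is. In PB, where
projects have different costs, the picture is less positive. With cardinal ballots the core
can be empty \citep{FMS18}, even for unit costs \citep{PPS21}, although a relaxation, the
core up-to-one, can always be satisfied for additive utilities \citep{Sko26}.

With approval ballots, one must first decide how satisfaction is measured. In the framework of
\citet{BFLMP23}, \citet[Theorem~2]{Mal23} proved that the core can be empty for every
satisfaction function that meets four conditions. His construction is the only earlier proof
of this that we know of. It has three voters, a joint project for each pair of voters and two
personal projects for each voter. The proof forces a joint project into the outcome, then
forces a personal project, and finally examines how the remaining money can be spent.

In this note, we prove Maly's theorem with four projects instead of nine. We keep his idea of
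three kinds of voters who deviate in pairs, which resembles the Condorcet cycles in the
earlier cardinal examples. The new point is that two allocations, one expensive project and
a pair of cheap ones, each leave no room for anything else. Each of them is ruled out by one
deviation, and a third deviation rules out all other allocations at once. No project has to be
forced into the outcome, and no symmetry argument is needed. By choosing the costs near a
point of continuity of a monotone function, we also dispense with two of the four
conditions. Our instances have more than three voters, but three voters can be recovered by
using six projects (Remark~\ref{rem:three}). Like Maly's result, ours does not cover the
cardinality satisfaction function, a case that \citet{BGP26a} list as open. For that function,
\citet[Theorem~13]{Mei21} reports that four projects are not enough.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:cost} presents the example with
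concrete numbers for the cost satisfaction function. Section~\ref{sec:general} proves the
general theorem, and Section~\ref{sec:share} observes that the first example also handles
the share.

\section{Preliminaries}\label{sec:prelim}

A \emph{PB instance} consists of a finite set $\mathcal{P}$ of projects, a cost
$c(p) \in \mathbb{R}_{>0}$ for each project, a budget limit $b \in \mathbb{R}_{>0}$, and
voters $1, \dots, n$ with approval ballots $A_1, \dots, A_n \subseteq \mathcal{P}$. We write
$c(P) = \sum_{p \in P} c(p)$. An allocation $\pi \subseteq \mathcal{P}$ is \emph{feasible} if
$c(\pi) \leq b$. A group $N$ of voters \emph{deserves} $|N| \cdot b/n$ units of money.

\begin{definition}[Satisfaction Functions]
A \emph{satisfaction function} assigns a real number $\sat(P) \geq 0$ to each finite set $P$
of projects, such that $P \subseteq P'$ implies $\sat(P) \leq \sat(P')$, and $\sat(P) = 0$
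holds exactly for $P = \emptyset$. The satisfaction of voter $i$ with $P$ is
$\sat_i(P) = \sat(A_i \cap P)$.
\end{definition}

We abbreviate $\sat(\{p\})$ to $\sat(p)$. The following examples will be used.
\begin{itemize}
\item \textbf{Cost} \citep{TaFa19}: $\costsat(P) = c(P)$.
\item \textbf{Square root and log} \citep{BFLMP23,Mal23}: the four functions that map $P$ to
\[
\sum_{p \in P} \sqrt{c(p)}, \qquad \sum_{p \in P} \ln(1 + c(p)), \qquad
\sqrt{c(P)}, \qquad \ln(1 + c(P)).
\]
\item \textbf{Share} \citep{LMR21}:
$\share(P) = \sum_{p \in P} c(p) / |\{i : p \in A_i\}|$. Unlike the others, this function
depends on the ballots.
\end{itemize}

\begin{definition}[The Core]
A non-empty group $N$ of voters can \emph{deviate} from $\pi$ to $P \subseteq \mathcal{P}$ if
it deserves at least $c(P)$ and $\sat_i(P) > \sat_i(\pi)$ for every $i \in N$. The
core$[\sat]$ is the set of feasible allocations from which no group can deviate.
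\end{definition}

\section{The cost satisfaction function}\label{sec:cost}

We begin with the smallest member of our family of examples.

\begin{theorem}\label{thm:cost}
Some PB instance with four projects and four voters has an empty core$[\costsat]$.
\end{theorem}

\begin{proof}
Let $b = 16$, so that each voter deserves $4$, and let
\begin{gather*}
c(p) = c(p') = 6, \qquad c(q) = 7, \qquad c(r) = 11,\\
A_1 = A_2 = \{p, p', r\}, \qquad A_3 = \{p, q\}, \qquad A_4 = \{q, r\}.
\end{gather*}
All we use about $\sat = \costsat$ is that
\begin{equation}\label{eq:chain}
\max\{\sat(p), \sat(p')\} < \sat(q) < \sat(r) < \sat(\{p, p'\}). \tag{$*$}
\end{equation}
From $\{r\}$, voters $1$, $2$ and $3$ can deviate to $\{p, p'\}$. From $\{p, p'\}$, voters
$3$ and $4$ can deviate to $\{q\}$. Neither of these two allocations leaves room for a further
project, so any other feasible allocation contains neither $r$ nor both of $p$ and $p'$. It
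therefore gives each of the voters $1$, $2$ and $4$ at most one approved project, which is
not $r$, and these three can deviate to $\{r\}$.
\end{proof}

On this instance, \eqref{eq:chain} also holds for the four square root and log functions,
because $\sqrt{11} < 2\sqrt{6}$, $\ln 12 < 2 \ln 7$ and $11 < 12$. Hence its core is empty
for each of them.

\section{A generalization to strictly increasing satisfaction functions}\label{sec:general}

In the general theorem, as in Maly's statement, the satisfaction function is given first and
the instance is chosen afterwards. Accordingly, $\sat$ is one fixed function on finite sets of
projects, and several projects of every positive cost are available for building the instance.

\begin{theorem}\label{thm:main}
Suppose that the satisfaction function $\sat$ has the following two properties:
\begin{enumerate}
\item $\sat(P) < \sat(P')$ whenever $P \subsetneq P'$;
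\item $\sat(p) < \sat(q)$ whenever $c(p) < c(q)$.
\end{enumerate}
Then some PB instance with four projects has an empty core$[\sat]$.
\end{theorem}

This implies Theorem~2 of \citet{Mal23}, which has the same Conditions~1 and~2. Its
Conditions~3 and~4 ask in addition for numbers $b$ and $\epsilon < b/6$ such that a project of
cost $2b/3 - \epsilon$ gives more satisfaction than two projects of costs $b/3$ and $\epsilon$
together.

We use one textbook fact: a monotone real function on an open interval has at most countably
many discontinuities \citep[Theorem~4.30]{Rud76}, so it is continuous somewhere.

\begin{proof}
For every $x > 0$, pick a project $p_x$ of cost $x$. By Condition~2, the map
$x \mapsto \sat(p_x)$ is increasing, and hence continuous at some $\alpha > 0$. Let
$p = p_\alpha$, and let $p'$ be another project of cost $\alpha$. For an integer $k \geq 1$, put
$\delta = \alpha/(4k+2)$, $q = p_{\alpha + \delta}$ and $r = p_{\alpha + 5\delta}$. As $k$
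grows, $\sat(r)$ tends to $\sat(p)$, which is less than $\sat(\{p,p'\})$ by Condition~1.
Together with Condition~2, this lets us fix a $k$ for which \eqref{eq:chain} holds.

In units of $\delta$, the projects $p, p', q, r$ cost $4k+2$, $4k+2$, $4k+3$ and $4k+7$. Let
the budget be $8k+8$. Take a group $X$ of $k+1$ voters who approve $\{p, p', r\}$, a group $Y$
of $k$ voters who approve $\{p, q\}$, and a group $Z$ of one voter who approves $\{q, r\}$.
Each voter deserves $4$.

The allocations $\{r\}$ and $\{p, p'\}$ leave $4k+1$ and $4$ units unspent, too little for any
project. So any other feasible allocation contains neither $r$ nor both of $p$ and $p'$. The
table gives a deviation in each of the three cases.
\begin{center}
\small
\begin{tabular}{llllll}
\toprule
Allocation & Group & deserves & deviates to & at cost & Approved projects received \\
\midrule
$\{r\}$ & $X \cup Y$ & $8k+4$ & $\{p,p'\}$ & $8k+4$ & $X$: $\{r\} \to \{p,p'\}$ \\
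 & & & & & $Y$: $\emptyset \to \{p\}$ \\
\addlinespace
$\{p,p'\}$ & $Y \cup Z$ & $4k+4$ & $\{q\}$ & $4k+3$ & $Y$: $\{p\} \to \{q\}$ \\
 & & & & & $Z$: $\emptyset \to \{q\}$ \\
\addlinespace
any other & $X \cup Z$ & $4k+8$ & $\{r\}$ & $4k+7$ &
 $X$: $\emptyset$, $\{p\}$ or $\{p'\} \to \{r\}$ \\
 & & & & & $Z$: $\emptyset$ or $\{q\} \to \{r\}$ \\
\bottomrule
\end{tabular}
\end{center}
Every arrow is a strict improvement, by \eqref{eq:chain} and because non-empty sets give
positive satisfaction.
\end{proof}

The next two remarks concern the scope of the theorem. The proof does not rely on them.

\begin{remark}[Three voters]\label{rem:three}
Under Conditions~1 and~2, the core can also be empty with three voters, six projects and any
prescribed budget. Choose the unit of money so that $b = 30$. Take personal projects
$s_1, s_2, s_3$ and joint projects $p_{12}, p_{23}, p_{13}$, each approved by the voters in its
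index. This is Maly's profile with three projects removed.

Let $g(x)$ be the value of $\sat(p_{12})$ when $p_{12}$ costs $x \in (15,20)$. By Condition~2,
$g(x) < \sat(p_{13}) < g(x')$ whenever $x < c(p_{13}) < x'$. So $g$ is increasing, and hence
continuous at some $\alpha$. Put $c(p_{12}) = \alpha$, $c(s_1) = 20 - \alpha$ and
$c(s_2) = c(s_3) = 10$. By continuity and Condition~1, some $\alpha' \in (\alpha, 20)$
satisfies $g(\alpha') < \sat(\{p_{12}, s_1\})$. Choose
$\alpha < c(p_{23}) < c(p_{13}) < \alpha'$, so that $\sat(p_{13}) < \sat(\{p_{12}, s_1\})$.

A feasible $\pi$ contains at most one joint project. A voter $i$ who receives nothing can
deviate to $\{s_i\}$, so assume that every voter receives something.
\begin{itemize}
\item If $p_{12} \in \pi$, then $s_3 \in \pi$ and $s_2$ does not fit. Voters $2,3$ can deviate
to $\{p_{23}\}$.
\item If $p_{23} \in \pi$, then $s_1 \in \pi$ and $s_3$ does not fit. Voters $1,3$ can deviate
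to $\{p_{13}\}$. They can also do so if $\pi$ contains no joint project.
\item If $p_{13} \in \pi$, then $s_2 \in \pi$ and $s_1$ does not fit. Voters $1,2$ can deviate
to $\{p_{12}, s_1\}$.
\end{itemize}
Only costs were varied here. This version therefore even allows $\sat$ to depend on the budget
and the ballots, as long as $\sat(P)$ does not depend on the costs of projects outside $P$.
\end{remark}

\begin{remark}[Dependence on the instance]
If $\sat$ could be redefined freely in every instance, even all four of Maly's conditions would
not yield an empty core. Number the projects $p_1, \dots, p_m$ by non-decreasing cost and let
$\sat(P) = \sum_{p_j \in P} 2^j$, which meets the four conditions. Give each voter $b/n$, go
from $p_m$ down to $p_1$, and let the supporters of each project buy it if their remaining
money suffices. Suppose that $N$ can deviate from the result $\pi$ to $P$. For $i \in N$, the
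highest-numbered project $q_i$ in $A_i \cap (P \triangle \pi)$ lies in $P \setminus \pi$.
Before $q_i$ was considered, $i$ paid only for projects in $P \cap \pi$. When a project
$q \in P \setminus \pi$ was considered, the voters with $q_i = q$ together had less than $c(q)$
left. Summing gives $|N| \cdot b/n < c(P)$, a contradiction.

Maly's proof excludes this function by tacitly using that his joint projects, which have equal
costs, give equal satisfaction. We exclude it by fixing $\sat$ before the instance, and need no
such equality. Both assumptions hold whenever $\sat(P)$ is determined by the costs of the
projects in $P$.
\end{remark}

\section{The share}\label{sec:share}

The share violates Condition~2, and \citet[Theorem~3]{Mal23} treats it with new costs and a
modified argument. Our first example needs no change.

\begin{theorem}\label{thm:share}
Some PB instance with four projects and four voters has an empty core$[\share]$.
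\end{theorem}

\begin{proof}
In the instance of Theorem~\ref{thm:cost}, the sets $\{p\}$, $\{p'\}$, $\{q\}$, $\{r\}$ and
$\{p,p'\}$ have shares $2 < 3 < 7/2 < 11/3 < 5$. Thus \eqref{eq:chain} holds, and the proof of
Theorem~\ref{thm:cost} applies.
\end{proof}

\end{document}
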